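# When Does Self-Weighting Pay in Non-Stationary Heavy Tailed Autoregression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stationary autoregression with tail index $\alpha<2$, the least absolute deviation estimator converges faster than its self-weighted version. We show that a time-varying coefficient can reverse this order. For the kernel estimator of Akashi, Fokianos and Hirukawa, in a first order model with a twice differentiable coefficient, we find the best rate that any bandwidth can deliver. Without weights it is $T^{-1/(1+\alpha)}$ up to the golden ratio $\alpha=(1+\sqrt5)/2$, and $T^{-2(\alpha-1)/(\alpha^2+\alpha-1)}$ beyond it. For $3/2<\alpha<2$ this is slower than the rate $T^{-2/5}$ of a fixed self-weight. We then optimize over all even weight functions. For $1<\alpha<2$ the optimal rate is $T^{-2/(\alpha+3)}$, and it is attained, with a normal limit, by downweighting observations larger than the reciprocal of the bandwidth. For $\alpha<1$ no weight improves the rate. The unweighted estimator has explicit limit laws of generalized arcsine, Cauchy and stable type.

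**AMS Subject Classification**: Primary 62G08; secondary 62M10.

**Keywords**: infinite variance, least absolute deviations, local stationarity, optimal weights, stable laws.

## 1 Introduction

Large observations are the most informative ones in an autoregression. If the innovations have tail index $\alpha<2$, the least absolute deviation estimator (LADE) based on $n$ stationary observations has an error of order $n^{-1/\alpha}$. Self-weighting suppresses the large observations. It gives a normal limit, at the price of the slower rate $n^{-1/2}$.

Akashi, Fokianos and Hirukawa (2022), henceforth AFH, localized the self-weighted LADE by a kernel in order to estimate a time-varying coefficient. Their Table 1 contains a surprise. With $T=1000$ observations and $t_{1.5}$ innovations, the unweighted LADE has an estimated mean squared error of 0.0101, against 0.0068 for the best self-weighted estimator. With Cauchy innovations the figures are 0.0158 and 0.0066. Stationary theory predicts the opposite ranking.

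We ask whether this reversal can persist as $T\to\infty$, even when each estimator is given its own best bandwidth. It does so exactly when $3/2<\alpha<2$. The reason is that the coefficient drifts inside the kernel window, and a large observation pulls the estimator towards the value of the coefficient at the random time of its occurrence. Balancing this effect against the information in large observations leads to a rate-optimal weight. This answers, for first order models and in terms of rates, the problem of optimal weighting left open in Section 4.1 of AFH.

### 1.1 Related work

Davis and Resnick (1985) developed the limit theory of heavy-tailed moving averages, and Davis, Knight and Liu (1992) obtained the rate $n^{-1/\alpha}$ for the LADE. Self-weighting is due to Ling (2005); see also Pan, Wang and Yao (2007). Hill (2013) showed, for stationary least squares, that a growing trimming threshold combines normality with a rate faster than $n^{-1/2}$. We borrow the idea of a growing threshold.

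For local stationarity we refer to Dahlhaus (1997). The finite variance rate $T^{-2/5}$ and the corresponding bias go back to Dahlhaus and Giraitis (1998). Local absolute deviation and quantile methods are studied by Hall, Peng and Yao (2002), Bardet, Doukhan and Wintenberger (2022) and Gao, Liu and Peng (2026). The closest work is AFH. Their central limit theorem concerns a fixed weight and a bandwidth with $Th^3\to0$, so its rate is always slower than $T^{-1/3}$. We know of no earlier analysis of the effect described above.

### 1.2 Contribution and outline

Section 2 states the model. In Section 3, Theorem 1 gives the limit laws of the unweighted estimator, Theorem 2 treats weights rescaled by the bandwidth, and Theorem 3 gives lower bounds for arbitrary weights. Section 4 combines them into the main result, Theorem 4. All proofs are in the Appendix.

The results are restricted to order one and to symmetric innovations with Pareto-type tails. Rates are rates in probability. Optimality refers to the local constant estimators of AFH, and is not a minimax claim over all estimators.

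**Notation.** We write $c,C$ for positive constants that do not depend on $t$ or $T$, and $\xrightarrow{d}$ for convergence in law. "With high probability" means with probability tending to one. We put $\nu(dz)=\alpha z^{-\alpha-1}dz$ on $(0,\infty)$ and $C_\alpha=\int(1-\cos z)\,\nu(dz)$, so that $C_1=\pi/2$.

## 2 Local estimation of tvAR(1) models with heavy-tailed innovations

Let $Y_t=Y_{t,T}$ be the causal solution of
$$Y_t=\beta(t/T)Y_{t-1}+\epsilon_t,\qquad t\le T,$$
where $\beta(u)=\beta(0)$ for $u<0$.

**Assumption 1.** The $\epsilon_t$ are i.i.d. Their density $f$ is even, continuous, nonincreasing on $[0,\infty)$, and satisfies $f(x)\sim\frac\alpha2x^{-\alpha-1}$ as $x\to\infty$, for some $\alpha\in(0,2)$.

The constant $\alpha/2$ only fixes the unit of measurement. Student and symmetric stable laws of index $\alpha$ are therefore included. We put $R(x)=2P(\epsilon_0\le x)-1$.

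**Assumption 2.** $\beta\in C^2[0,1]$ and $\sup|\beta|<1$.

**Assumption 3.** The kernel $K$ is an even Lipschitz probability density, positive on $(-1,1)$ and zero elsewhere. The bandwidth satisfies $h\to0$ and $Th\to\infty$.

These three assumptions are in force throughout. Fix $u_0\in(0,1)$, and let $b,b',b''$ be the values of $\beta,\beta',\beta''$ at $u_0$. Put
$$n=Th,\qquad N=Th^{1+\alpha},\qquad v_t=(t-u_0T)/n,\qquad K_t=K(v_t).$$
The number of observations in the window that exceed $1/h$ in modulus has expectation of order $N$. These are the observations large enough to reveal the drift of the coefficient.

A *weight* is a non-random even Borel function $w_T:\mathbb R\to[0,\infty)$. The estimator of AFH, centred at $u_0T$ instead of its integer part, is
$$\hat\beta=\arg\min_a\sum_tK_t\,w_T(Y_{t-1})\,|Y_t-aY_{t-1}|.\tag{1}$$
We take the smallest minimizer, and set $\hat\beta=\infty$ if the criterion vanishes identically. Three cases are of special interest: the *unweighted* estimator $w_T=1$, a *fixed* weight $w_T=g$, and a *rescaled* weight $w_T(y)=g(hy)$. In the last two cases we require the following.

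**Assumption 4.** The function $g\ge0$ is even, continuous and not identically zero. The function $\omega(y)=yg(y)$ is bounded and continuously differentiable, and $\sup_y(1+|y|)|\omega'(y)|<\infty$.

**Example 1.** Every nonzero, even, continuously differentiable function that satisfies Assumption 3 of AFH satisfies Assumption 4. Ling's weight $g(y)=(1+y^2)^{-3/2}$ is one instance.

The first result shows that the unweighted estimator keeps its stationary rate as long as $N$ is bounded.

**Proposition 1.** If $w_T=1$, then
$$|\hat\beta-b|\le\sup_{|u-u_0|\le h}|\beta(u)-b|+O_p(n^{-1/\alpha}).$$

## 3 Asymptotic theory

For $1<\alpha<2$, and for $g=1$ or $g$ as in Assumption 4, define
$$\phi_x(y)=yg(y)R(xy),\qquad \gamma(x)=\int\phi_x\,d\nu,\qquad \tau=1-|b|^\alpha,\qquad \kappa=\alpha|b|^{\alpha-1}\operatorname{sign}(b)/\tau,$$
$$D=\int K(v)\gamma'(b'v)\,dv,\qquad B=\frac1D\int K(v)\Big\{\frac{b''v^2}{2}\gamma'(b'v)+\kappa\,b'v\,\gamma(b'v)\Big\}dv.$$

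### 3.1 The unweighted estimator

If $g=1$, then $\gamma$ is odd and $\gamma'(x)=\alpha E|\epsilon_0|^{1-\alpha}|x|^{\alpha-2}$. With $k_q=\int K(v)|v|^qdv$ and $b'\neq0$, this gives
$$D=\alpha k_{\alpha-2}|b'|^{\alpha-2}E|\epsilon_0|^{1-\alpha},\qquad B=\frac{k_\alpha}{k_{\alpha-2}}\Big(\frac{b''}2+\frac{\kappa b'^2}{\alpha-1}\Big).$$

**Theorem 1.** Suppose that $w_T=1$, $b'\ne0$ and $N\to\infty$.

(i) If $\alpha<1$, then $(\hat\beta-b)/h\xrightarrow{d}b'M$, where
$$P(M\le x)=\frac12+\frac1{\pi\alpha}\arctan\Big(\frac{\int_0^xK^\alpha}{\int_0^1K^\alpha}\tan\frac{\pi\alpha}2\Big),\qquad |x|\le1.$$

(ii) If $\alpha=1$ and $h\log T\to0$, then $h^{-1}(\log N)(\hat\beta-b)$ converges in law to the centred Cauchy distribution with scale $\pi|b'|/\{4K(0)\}$.

(iii) If $1<\alpha<2$, then
$$\hat\beta-b=Bh^2+hN^{1/\alpha-1}\Xi_T+o_p(h^2),$$
where $\Xi_T$ converges to the law with characteristic function $\exp(-|sx|^\alpha)$, and
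$$s=\frac{\tau\,(C_\alpha\int K^\alpha)^{1/\alpha}}{(1-|b|)D}.$$

**Remark 1.** The random term in (iii) has order
$$hN^{1/\alpha-1}=T^{-(\alpha-1)/\alpha}\,h^{(1+\alpha-\alpha^2)/\alpha}.\tag{2}$$
The exponent of $h$ changes sign at $\alpha_*=(1+\sqrt5)/2$. For $1<\alpha<\alpha_*$ and large $N$, widening the window increases the random error as well as the bias.

### 3.2 Rescaled weights

**Theorem 2.** Suppose that $1<\alpha<2$, $w_T(y)=g(hy)$ with $g$ as in Assumption 4, and $N\to\infty$. Then
$$\hat\beta-b=Bh^2+(Th^{\alpha-1})^{-1/2}\,\Xi_T+o_p(h^2),$$
where $\Xi_T$ is asymptotically normal with mean zero and variance $\sigma^2(g)=\tau V/D^2$, and
$$V=\int K^2(v)\int\Big\{\omega^2(z)+2\sum_{j\ge1}\phi_{b'v}(z)\phi_{b'v}(b^jz)\Big\}\nu(dz)\,dv.$$

The series in $V$ reflects the clustering of large observations. It has no counterpart for fixed weights, and we do not claim that the multiplier bootstrap of AFH reproduces it.

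**Proposition 2.** In the setting of Theorem 2, let $b'\ne0$ and define
$$g_*(y)=\int K(v)f(b'vy)\,dv,\qquad \sigma_*^2=\frac{\tau\int K^2}{4\int z^2g_*^2(z)\,\nu(dz)}.$$
Then $\sigma^2(g)\ge\sigma_*^2>0$ for every $g$. The function $g_*$ satisfies Assumption 4, and
$$\sigma^2(g_*)\le\sigma_*^2\,\frac{1+|b|^{\alpha/2}}{1-|b|^{\alpha/2}}.$$
In particular, $g_*$ minimizes the variance when $b=0$.

The function $g_*$ is the density at zero of the local residual, averaged over the window. It is the analogue of the efficient weight of Newey and Powell (1990). It decays like $1/|y|$, more slowly than any weight allowed by AFH.

### 3.3 Arbitrary weights

Let $\beta^{\rm lin}$ and $\beta^{\rm quad}$ be curves that satisfy Assumption 2 and equal $u-u_0$ and $(u-u_0)^2$, respectively, near $u_0$.

**Theorem 3.** Let $w_T$ be any sequence of weights. Then $\liminf P(|\hat\beta-b|>\rho_T)\ge3/32$ in each of the following cases.

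(i) $\beta=\beta^{\rm quad}$ and $\rho_T=o(h^2)$.

(ii) $\beta=\beta^{\rm lin}$ and $\rho_T=o(\underline r_T)$, where
$$\underline r_T=\begin{cases}T^{-1/(1+\alpha)},&\alpha<1,\\ (T\log T)^{-1/2},&\alpha=1,\\ (Th^{\alpha-1})^{-1/2},&\alpha>1.\end{cases}$$

(iii) $\beta=\beta^{\rm lin}$, $\alpha>1$, $w_T=g$ is a fixed weight, and $\rho_T=o(n^{-1/2})$.

## 4 Comparison of the estimators

Consider a class of sequences $(h,w_T)$. We call $r_T$ its *optimal rate* if two conditions hold. Some sequence in the class gives $\hat\beta-b=O_p(r_T)$ for every curve satisfying Assumption 2, and no sequence in the class gives $o_p(r_T)$ for every such curve.

**Theorem 4.** Let $1<\alpha<2$ and $\alpha_*=(1+\sqrt5)/2$.

(a) The optimal rate of the unweighted estimator is
$$T^{-1/(1+\alpha)}\ \text{ if }\alpha\le\alpha_*,\qquad T^{-2(\alpha-1)/(\alpha^2+\alpha-1)}\ \text{ if }\alpha>\alpha_*.$$
It is attained at $h=T^{-1/(1+\alpha)}$ and $h=T^{-(\alpha-1)/(\alpha^2+\alpha-1)}$, respectively.

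(b) The optimal rate of every fixed weight is $T^{-2/5}$. It is attained at $h=T^{-1/5}$.

(c) The optimal rate over all weights is $T^{-2/(\alpha+3)}$. It is attained by every rescaled weight at $h=T^{-1/(\alpha+3)}$.

If $\alpha\le1$, the unweighted estimator attains $T^{-1/(1+\alpha)}$. For $\alpha<1$ this is the optimal rate over all weights. For $\alpha=1$, no weight and bandwidth give $o_p((T\log T)^{-1/2})$ for every curve.

*Table 1. Exponents $e$ of the optimal rates $T^{-e}$.*

| $\alpha$ | 1.25 | 1.5 | $\alpha_*$ | 1.8 |
|---|---|---|---|---|
| Unweighted | 0.444 | 0.400 | 0.382 | 0.396 |
| Fixed weight | 0.400 | 0.400 | 0.400 | 0.400 |
| Rescaled weight | **0.471** | **0.444** | **0.433** | **0.417** |

**Remark 2.** The inequality $2(\alpha-1)/(\alpha^2+\alpha-1)<2/5$ is equivalent to $(\alpha-2)^2>0$. Hence a fixed weight is strictly faster than no weight exactly when $3/2<\alpha<2$. This range contains the tail index 1.54 that AFH estimate for their data. Rescaled weights are strictly faster than both for every $\alpha\in(1,2)$.

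**Remark 3.** At $\alpha=1$ our upper and lower bounds differ by a factor $\sqrt{\log T}$. Local linear fits lie outside the class (1). They remove the linear drift, and we expect them to be faster still.

## Appendix

Unless stated otherwise, sums over $t$ run over $|v_t|<1$. Put $\beta_t=\beta(t/T)$ and $e_t=\epsilon_t\operatorname{sign}(Y_{t-1})$. By symmetry, $e_t$ has density $f$ and is independent of the past. The criterion in (1) equals $\sum m_t|Q_t-a|$, where
$$m_t=K_tw_T(Y_{t-1})|Y_{t-1}|,\qquad Q_t=Y_t/Y_{t-1}=\beta_t+e_t/|Y_{t-1}|.$$
Thus $\hat\beta$ is a weighted median. The *score* $\sum m_t\operatorname{sign}(Q_t-a)$ is nonincreasing in $a$. If it is negative then $\hat\beta\le a$, and if it is positive then $\hat\beta\ge a$.

We have $Y_{t-1}=\sum_{j\ge0}\psi_j\epsilon_{t-1-j}$ with $\psi_j=\beta_{t-1}\cdots\beta_{t-j}$. Define $W_t$ by
$$Y_{t-1}=Y^\circ_{t-1}+hW_t,\qquad Y_{t-1}^\circ=\sum_{j\ge0}b^j\epsilon_{t-1-j}.\tag{A-1}$$
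In the window, $|\beta_{t-i}-b|\le Ch(1+i)$. Hence $\psi_j$ and the $j$th moving average coefficient of $W_t$ are bounded by $C\varrho^j$ for some $\varrho<1$. The latter coefficient tends to $jb^{j-1}b'v$ when $v_t\to v$.

### A-1 Auxiliary lemmas

The first lemma rests on the fact that the chain is uniformly ergodic when it is read backwards. For the reversed dynamics of stable autoregressions, see Gouriéroux and Zakoïan (2017).

**Lemma A-1.** (i) The densities of $Y_t$ and $Y_t^\circ$ lie between $cf$ and $Cf$.

(ii) Let $\xi_t$ be square integrable functions of $(Y_{t-1},Y_t)$. Then $|\operatorname{Cov}(\xi_s,\xi_t)|\le Ce^{-c|t-s|}\|\xi_s\|_2\|\xi_t\|_2$, and consequently $\operatorname{Var}\sum\xi_t\le C\sum E\xi_t^2$.

(iii) If the $\xi_t$ are uniformly bounded and $\operatorname{Var}\sum\xi_t\to\infty$, the standardized sum is asymptotically standard normal.

*Proof.* Note that $f(y)\asymp(1+|y|)^{-1-\alpha}$. The density of $Y_t$ is $p_t(y)=Ef(y-\beta_tY_{t-1})$. It is bounded, and it is at least $cf(y)$ because the $Y_{t-1}$ are tight.

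For the upper bound, put $\eta_j=(1-r)r^j$, where $r<1$ and $r^{1+\alpha}>\varrho^\alpha$. If $|\sum\psi_j\epsilon_j|\ge y$, then $|\psi_j\epsilon_j|\ge\eta_jy$ for some $j$. On that range the density of $\psi_j\epsilon_j$ is at most $C|\psi_j|^\alpha(\eta_jy)^{-1-\alpha}$. Conditioning on the other innovations and summing over $j$ proves (i).

Given $Y_t=y$, the density of $Y_{t-1}$ is $p_{t-1}(x)f(y-\beta_tx)/p_t(y)$. By (i), this is at least $c$ for all $y$ and all $|x|\le1$. The Dobrushin contraction coefficients of the reversed chain are therefore at most $1-c$, and its uniform mixing coefficients satisfy $\varphi(k)\le(1-c)^k$. Part (ii) follows from the inequality $|\operatorname{Cov}(\xi,\xi')|\le2\varphi(k)^{1/2}\|\xi\|_2\|\xi'\|_2$ for variables $k$ steps apart (Ibragimov, 1962).

Part (iii) is Theorem 1 of Arlotto and Steele (2016), applied to the reversed chain. That theorem gives asymptotic normality for sums of uniformly bounded functions of a fixed number of consecutive states of an array of Markov chains, provided that the contraction coefficients are bounded away from one and the variance of the sum diverges. ∎

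**Lemma A-2.** Let $1<\alpha<2$. Let $c_{j,T}\in\mathbb R^2$ satisfy $\|c_{j,T}\|\le C\varrho^j$ and $c_{j,T}\to c_j$. Let $\Phi_T$ be even Borel functions with $|\Phi_T(z)|\le C\min(\|z\|^2,\|z\|)$, such that $\Phi_T(z_T)\to\Phi(z)$ whenever $z_T\to z$. Then
$$h^{-\alpha}E\Phi_T\Big(h\sum_jc_{j,T}\epsilon_j\Big)\to\sum_j\int\Phi(c_jz)\,\nu(dz).$$

*Proof.* Consider first finitely many fixed coefficients. Two innovations of order $1/h$ occur with probability $O(h^{2\alpha})$. Hence $h^{-\alpha}$ times the law of the argument converges weakly, away from the origin, to the sum of the images of the symmetrized $\nu$ under $z\mapsto c_jz$.

For $d_j\ge0$, the union bound gives
$$P\Big(\sum_j d_j|\epsilon_j|>x\Big)\le Cx^{-\alpha}\sum_j(d_j/\eta_j)^\alpha.\tag{A-2}$$
This shows that the tail of the series and the differences $c_{j,T}-c_j$ are negligible. It also bounds the contributions of $\|z\|\le\eta$ and $\|z\|\ge1/\eta$ by $C\eta^{2-\alpha}$ and $C\eta^{\alpha-1}$. Let $\eta\to0$. ∎

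**Lemma A-3.** Let $\zeta_t$ be functions of $(Y_{t-1},Y_t)$. Suppose that, for each $x>0$, the sum $\sum P(|\zeta_t|>x)$ is at most $Cx^{-\alpha}$ and tends to zero. Let $\bar\zeta_t$ be $\zeta_t$ clipped to $[-1,1]$. Then $\sum(\zeta_t-E\bar\zeta_t)=o_p(1)$. The centring can be replaced by $0$ if $\alpha<1$, and by $E\zeta_t$ if $\alpha>1$ or the $\zeta_t$ are uniformly bounded.

*Proof.* With high probability no term is clipped. By dominated convergence,
$$\sum E\bar\zeta_t^2=\int_0^12x\sum P(|\zeta_t|>x)\,dx\to0.$$
Apply Lemma A-1(ii). For the last assertion, integrate $\sum P(|\zeta_t|>x)$ over $(0,1)$ or $(1,\infty)$, respectively. ∎

### A-2 Proof of Proposition 1

Put $U_t=n^{-1/\alpha}|Y_{t-1}|$ and $a=\max_{|v_t|<1}\beta_t+xn^{-1/\alpha}$. The score at $a$, divided by $n^{1/\alpha}$, is at most $\sum K_tU_t\operatorname{sign}(e_t-xU_t)$. For $0<\eta<\eta'$ and large $T$, Lemma A-1 gives three facts.

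- The terms with $U_t\le\eta$ have a sum with nonpositive mean and variance at most $C\eta^{2-\alpha}$.
- All terms with $U_t>\eta$ are negative, except with probability at most $C\eta^{-\alpha}P(|\epsilon_0|\ge x\eta)$.
- The number of $t$ with $|v_t|\le1/2$ and $U_t>\eta'$ has mean at least $c\eta'^{-\alpha}$, and variance at most $C$ times its mean. It is therefore positive, except with probability at most $C\eta'^{\alpha}$.

Choose $\eta'$ small, then $\eta$ small, then $x$ large. The score is then negative with probability arbitrarily close to one. The lower bound for $\hat\beta$ is symmetric. ∎

### A-3 Proof of Theorem 1

In this subsection and the next, $w_T(y)=g(hy)$ and $\omega(y)=yg(y)$, with $g=1$ allowed. Put
$$Z_t=h|Y_{t-1}|,\qquad\mu(v)=\{\beta(u_0+hv)-b\}/h,\qquad x_t=\mu(v_t)-\theta.$$
The score at $b+h\theta$, multiplied by $h$, is
$$S(\theta)=\sum K_t\,\omega(Z_t)\,\sigma_t,\qquad\sigma_t=\operatorname{sign}(e_t+x_tZ_t).$$
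By Lemma A-1(i), the laws of $Z_t$ and of $Z^\circ=h|Y_0^\circ|$ are bounded by $Ch^\alpha\nu$. We first expand the mean of the score.

**Lemma A-4.** Let $1<\alpha<2$ and $\theta=\theta_T\to0$. Then
$$\tau ES(\theta)/N=D(Bh-\theta)+o(h+|\theta|)+O(n^{-q}),$$
with $q=\alpha-1$ if $g=1$ and $b'\ne0$, and with $q=1$ under Assumption 4.

*Proof.* We have $ES(\theta)=\sum K_tE\phi_{x_t}(hY_{t-1})$. Put $\Gamma_h(x)=h^{-\alpha}E\phi_x(Z^\circ)$. By (A-1),
$$E\phi_{x_t}(hY_{t-1})=h^\alpha\Gamma_h(x_t)+hE\Phi_T(hY_{t-1}^\circ,hW_t),\qquad \Phi_T(y,w)=w\int_0^1\phi_{x_t}'(y+shw)\,ds.$$

In both cases $|\phi_x'(y)|\le C\min(|y|,1)$ for bounded $x$, so Lemma A-2 applies to the second term. If $v_t\to v$, then
$$h^{-\alpha}E\Phi_T\to b'v\sum_{j\ge1}\int\phi'_{b'v}(b^jz)\,jb^{j-1}z\,\nu(dz)=b'v\,\gamma(b'v)\frac d{db}\sum_{j\ge0}|b|^{j\alpha}=\frac{\kappa b'v\,\gamma(b'v)}\tau.$$
This holds for every convergent sequence $v_t$, hence uniformly in $t$. The second term therefore contributes $h\kappa\int K(v)b'v\,\gamma(b'v)\,dv+o(h)$ to $\tau ES(\theta)/N$.

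For the first term, $\Gamma_h$ is odd and $\Gamma_h'(x)=2h^{-\alpha}E\{\omega(Z^\circ)Z^\circ f(xZ^\circ)\}$. This derivative is at most $C|x|^{\alpha-2}$ if $g=1$, and at most $C$ under Assumption 4. By Lemma A-2 it converges to $\gamma'/\tau$ locally uniformly, away from zero if $g=1$. In particular, $\Gamma_h$ is uniformly Hölder of order $q$.

Put $\delta(v)=\mu(v)-\theta-b'v=hb''v^2/2-\theta+o(h)$. Since $\int K(v)\Gamma_h(b'v)\,dv=0$,
$$\frac1n\sum K_t\Gamma_h(x_t)=\int_0^1\!\!\int K(v)\,\Gamma_h'(b'v+s\delta(v))\,\delta(v)\,dv\,ds+O(n^{-q}).$$
The factor $\Gamma_h'(b'v+s\delta(v))$ converges to $\gamma'(b'v)/\tau$ in $L^1(dv\,ds)$. Under Assumption 4 this is bounded convergence. If $g=1$, then $b'\neq0$ and $\delta'\to0$ uniformly, so the factor is bounded in $L^p$ for $1<p<1/(2-\alpha)$ and is uniformly integrable. Adding the two contributions proves the lemma. ∎

**Reduction to a sum of independent variables.** Let $g=1$, and evaluate $S$ at $\theta=\theta_T\to\theta_\infty$. Put
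$$s_t=\operatorname{sign}(b'v_t-\theta_\infty),\qquad c_t=\frac{K_ts_t}{1-|b|},\qquad L_T=n^{-1/\alpha}\sum c_t|\epsilon_t|.$$
Let $d_t=|\beta_tY_{t-1}|+|\epsilon_t|-|Y_t|$, so that $0\le d_t\le2\min(|Y_{t-1}|,|\epsilon_t|)$. Summation by parts over $t\in\mathbb Z$ gives
$$N^{-1/\alpha}S(\theta_T)=L_T+\sum_{t\in\mathbb Z}(\zeta_{1t}+\zeta_{2t}+\zeta_{3t}),\tag{A-3}$$
where
$$n^{1/\alpha}\zeta_{1t}=K_t|Y_{t-1}|(\sigma_t-s_t),\qquad n^{1/\alpha}\zeta_{2t}=\{c_t-c_{t-1}+c_t(|\beta_t|-|b|)\}|Y_{t-1}|,\qquad n^{1/\alpha}\zeta_{3t}=-c_td_t.$$

Each of these arrays has $O(n)$ nonzero terms, all bounded by $Cn^{-1/\alpha}|Y_{t-1}|$. This gives the first condition of Lemma A-3. We check the second.

- The indices with $|b'v_t-\theta_\infty|\le\eta$ form a fraction $O(\eta)$ of the window. For the others, $P(\sigma_t\ne s_t\mid Z_t)\le P(|\epsilon_0|\ge\eta Z_t/2)$ for large $T$. Moreover, $|\zeta_{1t}|>x$ requires $Z_t>cxN^{1/\alpha}\to\infty$.
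- The coefficient in $\zeta_{2t}$ is $O(h+1/n)$, except at a bounded number of indices.
- By independence, $P(d_t>y)\le Cy^{-2\alpha}$.

Thus Lemma A-3 applies to all three arrays.

If $\alpha\ge1$ and $\theta_\infty=0$, pair the $i$th index to the right of $u_0T$ with the $i$th index to its left. Their kernel weights differ by $O(1/n)$. Up to $o_p(1)$, $L_T$ is then a weighted sum of independent symmetric variables $|\epsilon|-|\epsilon'|$, whose moduli have tails asymptotic to $2x^{-\alpha}$. Hence
$$Ee^{ixL_T}\to\exp\Big\{-\frac{C_\alpha\int K^\alpha}{(1-|b|)^\alpha}|x|^\alpha\Big\}.\tag{A-4}$$

**Proof of (i).** Suppose that $b'>0$; the other case is symmetric. Take $\theta_T=b'x$ with $|x|<1$. By (A-3), $N^{-1/\alpha}S(\theta_T)=L_T+o_p(1)$.

The variable $-L_T$ converges to the difference of two independent positive stable variables, whose Lévy measures are proportional to $\int_{-1}^xK^\alpha$ and $\int_x^1K^\alpha$. This difference is strictly stable with skewness $\vartheta=\int_0^xK^\alpha/\int_0^1K^\alpha$. It is positive with probability
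$$\tfrac12+(\pi\alpha)^{-1}\arctan\{\vartheta\tan(\pi\alpha/2)\}$$
by Zolotarev (1986); this is also a form of the generalized arcsine law of Lamperti (1958). Finally, $P(\hat\beta\le b+h\theta_T)$ lies between $P(S(\theta_T)<0)$ and $P(S(\theta_T)\le0)$. ∎

**Proof of (ii).** Take $\theta_T=y/\log N$, and note that $1/n=h/N=o(h)$. We compute the three centrings in Lemma A-3.

The centring of $\sum\zeta_{2t}$ is $O(h\log T)=o(1)$. The variables $d_t$ are uniformly integrable, and by (A-1) their means converge to a constant, uniformly over the window. Since $\sum c_t=O(1)$, the centring of $\sum\zeta_{3t}$ is also $o(1)$.

In $\zeta_{1t}$, replace $|Y_{t-1}|$ by $\min(|Y_{t-1}|,n)$. By the first item above, with high probability this changes no term. The new terms are bounded, so their sum equals
$$\frac1n\sum K_tE\big[\min(|Y_{t-1}|,n)\{R(x_tZ_t)-s_t\}\big]+o_p(1).$$
As a function of $Y_{t-1}$, the integrand is bounded by $2n$ and uniformly Lipschitz. By (A-2), replacing $Y_{t-1}$ by $Y^\circ_{t-1}$ costs at most $CE\min(h|W_t|,n)=O(h\log T)$. The part containing $s_t$ is then $O(n^{-1}\log n)$.

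What remains is $n^{-1}\sum K_tG(x_t)$, where $G(x)=E[\min(|Y_0^\circ|,n)R(xZ^\circ)]$ is odd and increasing. We have $P(|Y_0^\circ|>z)\sim\{(1-|b|)z\}^{-1}$; see Davis and Resnick (1985). Splitting the expectation at a large fixed value of $Z^\circ$, and using $nh=N$, gives
$$G(x)/\log N\to\operatorname{sign}(x)/(1-|b|).$$

The image of $K(v)\,dv$ under $\mu$ has bounded support and density $K_*+O(h)$, where $K_*(x)=K(x/b')/|b'|$. Since $\int K_*G=0$, dominated convergence yields
$$\frac1n\sum K_tG(x_t)=\int\{K_*(x+\theta_T)-K_*(x)\}G(x)\,dx+O(h\log N)\to-\frac{2K(0)\,y}{|b'|(1-|b|)}.$$
By (A-4), $(1-|b|)S(\theta_T)/N$ converges to a Cauchy variable with scale $\pi/2$ and centre $-2K(0)y/|b'|$. Conclude as in (i). ∎

**Proof of (iii).** Here $EL_T\to0$. By (A-3),
$$S(\theta_T)-ES(\theta_T)=N^{1/\alpha}\{L_T+o_p(1)\}$$
for every $\theta_T\to0$, with the same $L_T$. Put $\delta_T=h+N^{1/\alpha-1}$, and note that $n^{1-\alpha}\le N^{1-\alpha}=o(\delta_T)$. Lemma A-4 gives, for each fixed $x$,
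$$\frac{\tau S(x\delta_T)}{DN\delta_T}=\frac{Bh+N^{1/\alpha-1}\tau L_T/D}{\delta_T}-x+o_p(1).$$
The first term on the right is tight, and $S$ is monotone. Applying the display on a fine finite grid of values of $x$ gives
$$(\hat\beta-b)/h=Bh+N^{1/\alpha-1}\tau L_T/D+o_p(\delta_T).$$
The claim follows from (A-4). ∎

### A-4 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Let $\xi_t$ be the summands of $S(0)$. They are bounded, and both $E\xi_t$ and $E\xi_t^2$ are $O(h^\alpha)$. Suppose that $v_t\to v$. Lemma A-2 gives
$$h^{-\alpha}E\xi_t^2\to\tau^{-1}K^2(v)\int\omega^2d\nu.$$

Fix $j\ge1$. Given $hY_{t-1}=z_T\to z$, the variable $hY_{t+j-1}$ tends to $b^jz$ in probability. Integrating out $e_{t+j}$ first, we see that the conditional mean of $\xi_t\xi_{t+j}$ tends to $K^2(v)\phi_{b'v}(z)\phi_{b'v}(b^jz)$. By the Cauchy–Schwarz inequality, the event $Z_t\le\eta$ contributes at most $C\eta^{1-\alpha/2}h^\alpha$ to $E|\xi_t\xi_{t+j}|$. Apply Lemma A-2 with a continuous cutoff near zero, and let $\eta\to0$. This gives
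$$h^{-\alpha}\operatorname{Cov}(\xi_t,\xi_{t+j})\to\tau^{-1}K^2(v)\int\phi_{b'v}(z)\phi_{b'v}(b^jz)\,\nu(dz).$$

Lemma A-1(ii) justifies summation over $j$, so $\operatorname{Var}S(0)/N\to V/\tau$. The function $\phi_x$ does not change sign, hence $V\ge\int K^2\int\omega^2d\nu>0$. By Lemma A-1(iii), $N^{-1/2}\{S(0)-ES(0)\}$ is asymptotically normal with variance $V/\tau$.

The signs in $S(\theta)$ and $S(0)$ differ with conditional probability at most $C|\theta|Z_t$. Therefore $\operatorname{Var}\{S(\theta)-S(0)\}\le C|\theta|N$. Now repeat the last step of the proof of Theorem 1(iii), with $\delta_T=h+N^{-1/2}$, and note that $hN^{-1/2}=(Th^{\alpha-1})^{-1/2}$. ∎

*Proof of Proposition 2.* For $y>0$, the function $\omega_*(y)=yg_*(y)=\int K(s/y)f(b's)\,ds$ is bounded. Its derivative $-\int vK'(v)f(b'vy)\,dv$ is continuous and at most $C/(1+y)$ in modulus. So Assumption 4 holds.

For any $g$ we have $D=2\int\omega\omega_*\,d\nu$. Since $|\phi_x|\le|\omega|$ and $\int\omega^2(b^jz)\,\nu(dz)=|b|^{j\alpha}\int\omega^2d\nu$, we also have
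$$1\le\frac{V}{\int K^2\int\omega^2d\nu}\le1+2\sum_{j\ge1}|b|^{j\alpha/2}.$$
The Cauchy–Schwarz inequality for $D$, which is an equality at $g=g_*$, completes the proof. ∎

### A-5 Proof of Theorem 3

**Step 1: conditional independence of the signs.** For both curves $b=0$. Write $\rho=\rho_T$ and $\sigma_t=\operatorname{sign}Q_t$. Given the observation preceding the window, the joint density of the pairs $(|Y_t|,\sigma_t)$ is
$$\prod_tf(\sigma_t|Y_t|-\beta_t|Y_{t-1}|).$$
Given all the moduli, the $\sigma_t$ are therefore independent. Since $f$ is unimodal, the sign of $\beta_t$ is at least as likely as its opposite.

On an enlarged probability space, we may thus label each index *free* or *forced*, independently given the moduli. At a free index $\sigma_t$ is a fair coin, and at a forced index it equals $\operatorname{sign}\beta_t$. The probability of being free is twice that of the less likely sign, so
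$$P(t\text{ free}\mid |Y_{t-1}|=y)=\int_0^\infty2f(z+|\beta_t|y)\,dz=P(|\epsilon_0|>|\beta_t|y).\tag{A-5}$$

Let $0\le\chi_t\le1$ be functions of $|Y_{t-1}|$, and let $X$ be their sum over the free indices, or over the forced ones. The law of total variance and Lemma A-1(ii) give
$$\operatorname{Var}X\le C\,EX.\tag{A-6}$$

**Step 2: a sufficient condition.** Put
$$\Delta=\sum m_t1\{|Q_t|\le\rho\},\qquad F=\sum_{t\text{ forced}}m_t\operatorname{sign}\beta_t,\qquad A^2=\sum_{t\text{ free}}m_t^2.$$
These variables are determined by the moduli and the labels. If $|\hat\beta|\le\rho$, the weighted median property gives $\Delta>0$ and $|\sum m_t\sigma_t|\le2\Delta$.

By the Paley–Zygmund inequality, a Rademacher sum with variance $A^2$ is at least $A/2$ with probability at least $3/32$. The same holds for its negative. It therefore suffices to show that, with high probability,
$$\Delta=0\quad\text{or}\quad|F|+A/2>2\Delta.\tag{A-7}$$

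For $y>0$ and $\lambda>0$, put $\chi_\lambda(y)=\min\{yw_T(y)/\lambda,1\}$, and let $\chi_0=1\{w_T>0\}$. Define
$$\Pi(y)=\sum_tP(|\epsilon_0+\beta_ty|\le\rho y),\qquad H(\lambda)=\int_0^\infty\chi_\lambda\Pi f\,dy.$$
By Lemma A-1(i), $E\sum\chi_\lambda(|Y_{t-1}|)1\{|Q_t|\le\rho\}\le CH(\lambda)$. If $H(\lambda_T)\to0$, this sum is $o_p(1)$, and with high probability none of its terms equals one. Hence
$$H(\lambda_T)\to0\quad\text{implies}\quad P(\Delta\le\lambda_T)\to1.\tag{A-8}$$
This includes the case $\lambda_T=0$.

**Step 3: case (i).** We claim that $\Pi(y)\le\delta_Tn\min(h^2y,1)$ for some $\delta_T\to0$. For $y\le h^{-2}$, bound each summand by $C\rho y$. For $y>h^{-2}$, fix $\eta>0$ and take $T$ large. At most $2\eta n+1$ indices have $|v_t|\le\eta$. Each other summand is at most
$$2\rho yf(\beta_ty/2)\le C\rho/(\eta h)^2\to0.$$
This proves the claim.

Put $J(\lambda)=n\int_0^\infty\chi_\lambda(y)\min(h^2y,1)f(y)\,dy$, so that $H\le\delta_TJ$. The function $J$ is continuous on $[0,\infty)$ and decreases to zero. Choose $M_T\to\infty$ with $M_T\delta_T\to0$. Let $\lambda_T=0$ if $J(0)\le M_T$, and otherwise let $\lambda_T$ solve $J(\lambda_T)=M_T$. By (A-8), $\Delta\le\lambda_T$ with high probability.

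If $\lambda_T=0$, this gives (A-7). Otherwise, since every $\beta_t$ in the window is nonnegative,
$$F\ge c\lambda_T\sum_{1/4\le|v_t|\le1/2}\chi_{\lambda_T}(|Y_{t-1}|)\,1\{t\text{ forced}\}.$$
By (A-5) and Lemma A-1(i), the sum has mean at least $cM_T$. By (A-6) it diverges in probability, and (A-7) follows.

**Step 4: case (ii).** Since $T\underline r_T\to\infty$, we may enlarge $\rho$ so that $\rho\ge1/T$. Put $\ell(y)=\min(h,1/y)$. Bounding each summand gives $\Pi(y)\le C\rho ny$. Counting the grid points in an interval of length $2\rho$ gives $\Pi(y)\le2\rho T+1$. Thus $\Pi(y)\le C\rho Ty\ell(y)$.

Let $y_*=T^{1/(1+\alpha)}$ if $\alpha<1$, and $y_*=T/2$ otherwise. In all three ranges of $\alpha$, direct integration gives
$$T\int_0^{y_*}y^2\ell(y)f(y)\,dy\le C\underline r_T^{-2},\qquad Ty_*^{-\alpha}\le C\underline r_T^{-1}.$$
Now put $J(\lambda)=T\int_0^{y_*}\chi_\lambda^2\,\ell f\,dy$. Splitting $H$ at $y_*$ and using the Cauchy–Schwarz inequality,
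$$H(\lambda)\le C(\rho/\underline r_T)\{J(\lambda)^{1/2}+1\}.$$
Choose $M_T\to\infty$ with $M_T^{1/2}\rho/\underline r_T\to0$, and define $\lambda_T$ as in Step 3. Again $\Delta\le\lambda_T$ with high probability.

If $\lambda_T>0$, then
$$A^2\ge c\lambda_T^2\sum_{|v_t|\le1/2}\chi^2_{\lambda_T}(|Y_{t-1}|)\,1\{t\text{ free}\}.$$
For $y\le y_*$ and large $T$, at least $T\ell(y)/2$ indices satisfy $|t/T-u_0|\le\ell(y)/2$. For each of them, (A-5) is at least $P(|\epsilon_0|>1/2)$. The sum therefore has mean at least $cM_T$, and (A-6) gives (A-7).

**Step 5: case (iii).** Here $\omega$ is bounded and $E|Y_{t-1}|\le C$, so $E\Delta\le C\rho n=o(n^{1/2})$. By (A-5) and (A-6), $A^2\ge cn$ with high probability. This gives (A-7). ∎

### A-6 Proof of Theorem 4

**Upper bounds.** Proposition 1 with $h=T^{-1/(1+\alpha)}$ gives the rate $T^{-1/(1+\alpha)}$ for every $\alpha$.

For $\alpha>\alpha_*$, the stated bandwidth satisfies $N\to\infty$ and $N^{1/\alpha-1}=h$. If $b'\ne0$, Theorem 1(iii) gives an error $O_p(h^2)$. If $b'=0$, Proposition 1 gives the same order, because $n^{-1/\alpha}=hN^{-1/\alpha}\le h^2$.

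In (c) the stated bandwidth satisfies $N^{-1/2}=h$, so Theorem 2 gives an error $O_p(h^2)$.

For (b), take $h=T^{-1/5}$ and put $G(x)=E\phi_x(Y^\circ_0)$. This function is odd, and $c\le G'\le C$ on $[-1,1]$. Assumption 4 gives $|\phi_x'|\le C|x|$, so (A-1) yields $|E\phi_x(Y_{t-1})-G(x)|\le C|x|h$. For large fixed $y$ and large $T$, the mean of the score at $b+yh^2$ is therefore at most
$$\sum K_tG(b'hv_t)-cynh^2+Cnh^2.$$
The first sum is $O(h)$ by symmetry. The variance of the score is $O(n)$, and $nh^2=n^{1/2}$. Chebyshev's inequality, and the same argument at $b-yh^2$, give $\hat\beta-b=O_p(h^2)$.

**Lower bounds.** Suppose that the error is $o_p(r_T)$ at both $\beta^{\rm lin}$ and $\beta^{\rm quad}$. Then it is at most $\rho_T$ with high probability, for some $\rho_T=o(r_T)$. Theorem 3, applied along subsequences, forces
$$h^2=o(r_T),\qquad\underline r_T=o(r_T).\tag{A-9}$$
This proves the statements for $\alpha\le1$. For $\alpha>1$ the two relations are incompatible with $r_T=T^{-2/(\alpha+3)}$, which proves (c). For a fixed weight, Theorem 3(iii) also forces $n^{-1/2}=o(r_T)$, which proves (b).

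Finally, let $w_T=1$ and let $r_T$ be the rate in (a). We have $r_T\le T^{-1/(1+\alpha)}$ and
$$\underline r_T=T^{-1/(1+\alpha)}N^{-(\alpha-1)/(2+2\alpha)},$$
so (A-9) implies $N\to\infty$. Theorem 1(iii) at $\beta^{\rm lin}$, together with $h^2=o(r_T)$, then shows that the quantity (2) is $o(r_T)$.

If $\alpha\le\alpha_*$, the quantity (2) is nondecreasing in $h$ and equals $r_T$ when $N=1$. This contradicts $N\to\infty$. If $\alpha>\alpha_*$, it is decreasing in $h$ and equals $r_T$ when $h^2=r_T$. This contradicts $h^2=o(r_T)$. ∎
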